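# The best ordering of the sinks in the sequential dual simplex algorithm

Claude

*Autonomous unpublished manuscript*

Akgül's dual simplex algorithm for the assignment problem adds the $n$ sinks one at a time and may take $n(n-1)/2$ pivots. We ask how few pivots suffice when the sinks are ordered well. Every feasible, dual nondegenerate instance has an ordering that takes at most $\log_2 n!$ pivots, and for every $n$ there is such an instance on which all orderings take at least $\frac14\log_2 n!$. If a sink may be added before the current subproblem is solved, then $(2q+n)\log_2 q$ dual simplex pivots suffice for every feasible, dual nondegenerate transportation problem with $q$ sources. The short runs are constructed from an optimal tree.

linear assignment problem * transportation problem * dual simplex * pivot bounds * Kraft equality

Balinski [3,4] and Goldfarb [9] solved the assignment problem with $O(n^2)$ pivots on dual feasible trees. Akgül [1] gave a dual simplex algorithm that adds one sink per stage and makes at most $k-1$ pivots in stage $k$. He observed that, under dual nondegeneracy, the ordering of the sinks is the only choice left to the algorithm. We know of no study of how much this choice can save, and of no subquadratic bound for the best ordering.

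When all sinks are present, two dual feasible trees can be quadratically many pivots apart (Balinski [2]). Forsgren and Wang [8] obtained short pivot sequences for general linear programs by working back from an optimal basis. Their subproblems omit both variables and constraints, so their steps need not be dual simplex pivots.

Here we show that the best ordering takes $\Theta(n\log n)$ pivots in the worst case. We also work back from the optimum. The main observation is that the numbers of pivots in a stage, as its new sink varies, are the depths of the leaves of a binary forest. Some sink can therefore always come last at logarithmic cost. A variant of the argument handles arbitrary real supplies and demands, provided that stages may overlap.

## 1. Preliminaries

Let $(U,V,E)$ be a bipartite graph without isolated nodes, with $q=|U|$ sources, $n=|V|$ sinks and $m=|E|$ edges. An edge $e$ has a tail $t(e)\in U$, a head $h(e)$ and a real cost $w_e$. As in [1], we add a sink $r$ and an edge $(u,r)$ of cost $0$ for each $u\in U$. For $S\subseteq V$, let $G_S$ be the subgraph induced on $U+S+r$. For a node set $Y$, the sets $\delta^+(Y)$ and $\delta^-(Y)$ consist of the edges of $G_S$ that leave and enter $Y$, respectively.

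In the problem $\mathrm{AP}(S)$, each source ships one unit, each sink in $S$ receives one unit, and $r$ receives the rest. Except in Section 4, we assume that $\mathrm{AP}(V)$ is feasible. Rectangular problems, with $q>n$, are allowed.

Spanning trees of $G_S$ are rooted at $r$. A tree edge is *reverse* if it points toward $r$, and *forward* otherwise. Thus the edge $g(u)$ from a source to its parent is reverse, and the edges to its children are forward. For $e\in T$, let $Y(e)$ be the node set of the component of $T-e$ that does not contain $r$. We write $d(u)$ for the degree of $u$ in $T$.

Given a vector $y$, the reduced cost of $(u,v)$ is $\bar w_{uv}=w_{uv}-y_v+y_u$, and the edge is *tight* if this is zero. A tree determines $y$ by the conditions that $y_r=0$ and that all tree edges are tight. The tree is *dual feasible* if $\bar w\ge0$ on $G_S$.

The costs are *dual nondegenerate* if no dual feasible tree of any $G_S$ has a tight edge outside the tree. This holds whenever the alternating sum of the costs around each cycle of $G_V$ is nonzero. We assume dual nondegeneracy throughout, and return to ties in Section 6.

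Two operations are used on dual feasible trees. To *add* a sink $v\notin S$, set

$$y_v=\min\{w_{uv}+y_u:(u,v)\in E\} \tag{1}$$

and attach $v$ by the minimizing edge. To *cut* a reverse edge $f$, find the edge $e$ that attains

$$\min\{\bar w_j: j\in\delta^-(Y(f))\}, \tag{2}$$

and pass to $T+e-f$. This raises $y$ on $Y(f)$ by $\bar w_e$. It is a dual simplex pivot when the flow on $f$ is negative. By nondegeneracy, both minimizers are unique.

Akgül's algorithm starts with the star $G_\emptyset$ and performs the following *stage* for each sink in turn.

**Algorithm A** $(v)$.
add $v$, and let $u$ be its parent
**while** $d(u)=3$ **do**
  cut $g(u)$, and let $e$ be the entering edge
  $u\leftarrow t(e)$
**end while**

It is shown in [1] that these cuts are dual simplex pivots, and that the $k$-th stage stops after at most $k-1$ of them.

Call a dual feasible tree *settled* if every source either has degree 2 or is a leaf adjacent to $r$. During a stage, only the current source $u$ can violate this condition. Hence every stage ends with a settled tree.

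**Lemma 1.** *Each $G_S$ has exactly one settled tree.*

**Proof.** Running the algorithm on $S$ gives one. Let $T$ and $T'$ be settled, with dual vectors $y$ and $y'$. The flow of a settled tree is 1 on its forward edges and on the edges from leaf sources to $r$, and is 0 elsewhere. Both trees are therefore optimal. By complementary slackness and nondegeneracy, the flow of $T'$ is supported on $T$. So the two flows coincide, and the trees have the same forward edges.

We prove $y\le y'$ by induction down $T$, starting from $y_r=y'_r$. If a sink $v$ is the parent of $u$, then

$$y_u=y_v-w_{uv}\le y'_v-w_{uv}\le y'_u.$$

If a source $u$ is the parent of $v$, then $(u,v)$ lies in both trees, and $y_v=y_u+w_{uv}\le y'_u+w_{uv}=y'_v$. By symmetry $y=y'$, and so $T=T'$. □

Denote this tree by $T(S)$. For $v\in S$, let $p(S,v)$ be the number of pivots that Algorithm A makes in going from $T(S-v)$ to $T(S)$. An ordering $\sigma=(v_1,\dots,v_n)$ then takes

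$$P(\sigma)=\sum_{k=1}^n p(S_k,v_k)$$

pivots, where $S_k=\{v_1,\dots,v_k\}$.

The next lemma undoes the two operations. It does not involve supplies or demands.

**Lemma 2.** *Let $e$ be a forward edge of a dual feasible tree $T$ of $G_S$, and let $Y=Y(e)$.*

(i) *If $Y=\{v\}$, then $T-v$ is dual feasible for $G_{S-v}$, and adding $v$ to it gives $T$.*

(ii) *Otherwise, let $f$ have the least reduced cost in $\delta^+(Y)$. Then $T'=T-e+f$ is dual feasible, and $f$ is a reverse edge of $T'$ with $Y(f)=Y$. Cutting $f$ in $T'$ gives $T$.*

**Proof.** In (i), the edge $e$ is tight and $y$ is feasible, so $e$ attains (1).

In (ii), $Y$ contains a source, so $\delta^+(Y)$ contains an edge to $r$ and $f$ exists. Lower $y$ on $Y$ by $\bar w_f$. All reduced costs stay nonnegative, the edges of $T-e$ stay tight, and $f$ becomes tight. The result is thus the dual vector of $T'$. The edge $f$ is the only edge of $T'$ between $Y$ and its complement, and its tail is in $Y$. All reduced costs in $\delta^-(Y)$ have risen by the same amount. Since that of $e$ was zero, $e$ now attains (2). □

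We call the step from $T$ to $T'$ the *back pivot* on $e$.

## 2. The new ordering

A rooted tree is *full binary* if each internal node has exactly two children.

**Theorem 1.** *In a feasible, dual nondegenerate assignment problem, let $C$ be a component of $T(S)-r$ that contains a sink. There is a full binary tree whose leaves are the sinks of $C$, in which each sink $v$ has depth $p(S,v)$. Consequently*

$$\sum_{v\in C\cap S}2^{-p(S,v)}=1. \tag{3}$$

**Proof.** Let $T$ be a dual feasible tree of $G_S$ and $e$ a forward edge of it. Call $(T,e)$ a *marked tree* if, when $e$ is not counted, every source has degree 2 or is a leaf adjacent to $r$. The nodes of the binary tree will be marked trees.

The component $C$ contains exactly one source $u_0$ adjacent to $r$, and $u_0$ has a single forward edge $e_0$. The root of the binary tree is $(T(S),e_0)$. Note that $Y(e_0)=C-u_0$ contains all the sinks of $C$.

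Suppose a node $(T,e)$ has been constructed, and put $Y=Y(e)$. If $Y=\{v\}$, the node is a leaf, labelled $v$. Otherwise make the back pivot on $e$, obtaining $T'=T-e+f$, and let $u=t(f)$.

Since $u\in Y$, it is neither the tail of $e$ nor adjacent to $r$ in $T$. So it has degree 2 in $T$ and degree 3 in $T'$. Every other source has degree 2 in $T'$ or is a leaf adjacent to $r$. In $T'$ we have $g(u)=f$, and $u$ has two forward edges $e'$ and $e''$. Both $(T',e')$ and $(T',e'')$ are marked trees, and we make them the children of $(T,e)$.

The sets $Y(e')$ and $Y(e'')$ partition $Y-u$, and each contains a sink. Hence the construction ends, and each sink of $C$ labels exactly one leaf.

Let $(T_0,e_0),\dots,(T_\ell,e_\ell)$ be the path from the root to the leaf labelled $v$. The tree $T_\ell-v$ is settled, so it equals $T(S-v)$ by Lemma 1. By Lemma 2(i), adding $v$ to it gives $T_\ell$, with current source $t(e_\ell)$.

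Now suppose that Algorithm A has reached $T_i$ with current source $t(e_i)$, where $i\ge1$. This source has degree 3, and its parent edge is the edge brought in by the back pivot on $e_{i-1}$. By Lemma 2(ii), the algorithm moves to $T_{i-1}$, with current source $t(e_{i-1})$. In $T_0$ the current source has degree 2, and the algorithm stops. Thus $p(S,v)=\ell$.

Equation (3) is Kraft's equality [10]: a random walk down a full binary tree, with fair choices, ends at a given leaf of depth $\ell$ with probability $2^{-\ell}$. □

A shallow leaf can be found by always descending to the smaller side. We choose the sinks in this way, from last to first.

**Algorithm B1.**
$T\leftarrow T(V)$
**for** $k=n,n-1,\dots,1$ **do**
  let $e$ be a forward edge whose tail is adjacent to $r$
  **while** $|Y(e)|>1$ **do**
    make the back pivot on $e$, and let $f$ be the entering edge
    $e\leftarrow$ a forward edge at $t(f)$ with the fewest sinks below it
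  **end while**
  $v_k\leftarrow h(e)$, $\;T\leftarrow T-v_k$
**end for**

**Theorem 2.** *For every feasible, dual nondegenerate assignment problem, Algorithm B1 gives an ordering $\sigma$ under which stage $k$ makes at most $\lfloor\log_2k\rfloor$ pivots. In particular, $P(\sigma)\le\log_2n!$.*

**Proof.** By induction, iteration $k$ starts with $T(S_k)$. It follows a path from the root to the leaf $v_k$ in a binary tree of Theorem 1, and ends with $T(S_{k-1})$. So it makes exactly $p(S_k,v_k)$ back pivots. The number of sinks in $Y(e)$ starts at no more than $k$, is at least halved at each step, and ends at 1. □

## 3. A lower bound for all orderings

Let $U=\{1,\dots,n\}$ and let the graph be complete bipartite. Give each source $i$ a ranking of the sinks, that is, a bijection $\rho_i:V\to\{1,\dots,n\}$, with smaller values regarded as better. Put

$$w_{iv}=i+\varepsilon^i\rho_i(v),\qquad \varepsilon=\frac1{6n}. \tag{4}$$

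For a set $S$ of $k\ge1$ sinks, let the sources choose in turn. Set $R_1=S$. For $i=1,\dots,k$, let $\alpha_i$ be the best sink of $R_i$ under $\rho_i$, and set $R_{i+1}=R_i-\alpha_i$. For $i<k$, let $\beta_i$ be the second best sink of $R_i$ under $\rho_i$. We write $R_i(S)$ when $S$ varies, and put $R_1(\emptyset)=\emptyset$.

**Lemma 3.** *The costs* (4) *are dual nondegenerate, and the edges of $T(S)$ are*

$$(i,\alpha_i)\ \ (i\le k),\qquad (i,\beta_i)\ \ (i<k),\qquad (i,r)\ \ (i\ge k).$$

**Proof.** We use $\sum_{l\ge i}n\varepsilon^l\le2n\varepsilon^i$ and $2n\varepsilon=\frac13$.

On a cycle that avoids $r$, each source $i$ contributes to the alternating sum $\varepsilon^i$ times a nonzero integer of absolute value less than $n$. The term of the least $i$ outweighs all the others together. If a cycle passes through $r$, between sources $i\ne i'$, its alternating sum is within $\frac13$ of $\pm(i-i')$. So no alternating sum vanishes.

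Each $\beta_i$ equals $\alpha_j$ for some $j>i$. Hence the listed edges form a spanning tree, and it has the degrees of a settled tree. It remains to check dual feasibility.

For $v\in S$ put $z_v=y_v-k$. Then

$$z_{\alpha_k}=\varepsilon^k\rho_k(\alpha_k),\qquad z_{\alpha_i}=z_{\beta_i}-\varepsilon^i\big(\rho_i(\beta_i)-\rho_i(\alpha_i)\big)\quad(i<k).$$

Since $\beta_i\in R_{i+1}$, downward induction on $i$ gives

$$|z_v|\le2n\varepsilon^i\quad(v\in R_i),\qquad z_{\alpha_i}\le-\tfrac23\varepsilon^i\quad(i<k). \tag{5}$$

First let $i<k$. For $v\in S$ we have

$$\bar w_{iv}=\varepsilon^i\big(\rho_i(v)-\rho_i(\beta_i)\big)+z_{\beta_i}-z_v.$$

If $v\in R_{i+1}-\beta_i$, this is at least $\varepsilon^i-4n\varepsilon^{i+1}>0$. If $v=\alpha_j$ with $j<i$, it is at least $\frac23\varepsilon^j-2n\varepsilon^i>0$. Also

$$\bar w_{ir}=k-i+z_{\beta_i}-\varepsilon^i\rho_i(\beta_i)\ge1-2n\varepsilon^i>0.$$

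Now let $i\ge k$. Then $\bar w_{iv}=i-k+\varepsilon^i\rho_i(v)-z_v$. By (5), this is positive unless $i=k$ and $v=\alpha_k$. The tree is therefore settled, and Lemma 1 applies. □

Let $v\in S$. For each $i\le k$, the set $R_i(S)$ consists of $R_i(S-v)$ and one further sink $c_i$. Indeed, $c_1=v$, and for $i<k$,

$$c_{i+1}=\beta_i\ \text{ if } c_i=\alpha_i,\qquad c_{i+1}=c_i\ \text{ otherwise}, \tag{6}$$

where $\alpha_i$ and $\beta_i$ refer to $S$.

**Lemma 4.** *For the costs* (4), *$p(S,v)$ is at least the number of $i<k$ with $c_i\in\{\alpha_i,\beta_i\}$.*

**Proof.** Such a source $i$ has degree 2 in both $T(S)$ and $T(S-v)$. It is adjacent to $c_i$ in the first tree. It is not in the second, where its neighbours lie in $R_i(S-v)+r$. So the stage removes an edge at $i$. Each pivot removes only one edge. □

**Theorem 3.** *For every $n$ there is a dual nondegenerate $n\times n$ assignment problem such that $P(\sigma)\ge\frac14\log_2n!$ for every ordering $\sigma$.*

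**Proof.** Choose the rankings in (4) independently and uniformly at random, and fix $\sigma$.

For each $i$, the sets $R_i(S_i)\subset R_i(S_{i+1})\subset\dots\subset R_i(S_n)$ have sizes $1,2,\dots,n-i+1$. Let $c_{i,1},\dots,c_{i,n-i+1}$ be their elements in order of appearance. For $2\le j\le n-i+1$, let $\xi_{ij}=1$ if $c_{i,j}$ is one of the two best among $c_{i,1},\dots,c_{i,j}$ under $\rho_i$, and let $\xi_{ij}=0$ otherwise. The pair $(i,j)$ corresponds to source $i$ in stage $k=i+j-1$. Lemma 4 thus gives

$$P(\sigma)\ge\sum_{i,j}\xi_{ij}.$$

The sequence $c_{i,1},c_{i,2},\dots$ is determined by $\rho_1,\dots,\rho_{i-1}$. Given these rankings, $\rho_i$ orders the sequence uniformly at random. The rank of its $j$-th term among the first $j$ terms is then uniform on $\{1,\dots,j\}$, independently for different $j$. It follows that all the $\xi_{ij}$ are independent, with $\Pr(\xi_{ij}=1)=2/j$.

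By Bernoulli's inequality,

$$\mathbb E\,4^{-\xi_{ij}}=1-\frac3{2j}\le\Big(\frac{j-1}{j}\Big)^{3/2}.$$

The product over $j$ telescopes, and

$$\mathbb E\,4^{-P(\sigma)}\le\prod_{i=1}^{n}(n-i+1)^{-3/2}=(n!)^{-3/2}.$$

Summing over the $n!$ orderings shows that some choice of rankings has $\sum_\sigma4^{-P(\sigma)}\le(n!)^{-1/2}$. Each term of the sum satisfies the same bound, which proves the theorem. □

A similar exponential moment estimate bounds the depth of the shallowest leaf of a random binary search tree; see Devroye [6].

For a single stage, Theorems 1 and 2 cannot be improved.

**Proposition.** *Let $B$ be any full binary tree with leaf set $V$. There are costs of the form* (4) *for which $p(V,v)$ is the depth of $v$ in $B$, for all $v$. In particular, on some instance the last stage takes at least $\lfloor\log_2n\rfloor$ pivots under every ordering.*

**Proof.** Number the internal nodes $1,\dots,n-1$, children before parents. Let each leaf represent itself, and let each internal node inherit the representative of its right child. For $i<n$, let $\rho_i$ rank the representative of the left child of $i$ first, and that of its right child second.

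Build $B$ from its leaves by inserting the internal nodes in order. By induction, $R_i(V)$ consists of the representatives of the trees present just before node $i$ is inserted. By (6), $c_i$ represents the tree that contains $v$. Hence $c_i\in\{\alpha_i,\beta_i\}$ exactly when $i$ is an ancestor of $v$, and Lemma 4 shows that $p(V,v)$ is at least the depth of $v$.

By Lemma 3, all sinks lie in one component of $T(V)-r$. Comparing (3) with Kraft's equality for $B$ forces equality for every $v$. For the last assertion, take $B$ balanced. □

## 4. The transportation problem

Now let the sources have real supplies $a_u>0$ and the sinks real demands $b_v>0$. In $\mathrm{TP}(S)$, each source $u$ ships $a_u$, each $v\in S$ receives $b_v$, and $r$ receives the rest. We assume that $\mathrm{TP}(V)$ is feasible. For a node set $Y$, write $a(Y)$ for its total supply and $b(Y)$ for its total demand. In a tree of $G_S$, a reverse edge $f$ has flow $a(Y(f))-b(Y(f))$.

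A *sequential run* starts with the star $G_\emptyset$ and ends with an optimal tree for $\mathrm{TP}(V)$. Each step either adds a sink by (1), or cuts a reverse edge whose flow in the current problem $\mathrm{TP}(S)$ is negative. Thus every pivot is a dual simplex pivot, but a sink may be added before $\mathrm{TP}(S)$ has been solved.

**Theorem 4.** *Every feasible, dual nondegenerate transportation problem with $q$ sources and $n$ sinks has a sequential run with at most $(2q+n)\log_2q$ pivots.*

**Proof.** For each $\lambda\in(0,1)$, the problem with demands $\lambda b$ is feasible and has an optimal tree. There are finitely many trees, so one tree $T^*$ is optimal for values of $\lambda$ arbitrarily close to 1. By continuity, it is also optimal for $\mathrm{TP}(V)$. Fix one such $\lambda$, and let $x$ be the flow of $T^*$ for the demands $\lambda b$.

We dismantle $T^*$, using $x$ to certify that the steps can be reversed. The edges of $T^*$ are called *old*. An edge brought in by a back pivot is called *new*, even if it was in the tree earlier. The idea is to leave a source alone until it has three new edges. It then has two new forward edges, and we can descend to the smaller side.

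**Algorithm B2.** Start with $T=T^*$ and $S=V$. While $S\ne\emptyset$, perform the following *round*.

1. Choose a forward edge $e$ whose tail $u$ is adjacent to $r$. Increase $x_{ur}$ by $x_e$, and set $x_e=0$.
2. If $Y(e)$ is a single sink, delete that sink from $T$ and $S$, and end the round.
3. Otherwise make the back pivot on $e$, with entering edge $f$. If $t(f)$ now has at most two new edges, end the round.
4. Otherwise let $e$ be a new forward edge at $t(f)$ with the fewest sources below it, and go to step 2.

The following properties hold whenever step 2 is reached.

(a) The flow $x$ is nonnegative and supported on $T$. It ships $a_u$ from each source $u$, and delivers less than $b_v$ to each $v\in S$.

(b) The flow $x$ is zero on $e$ and on all new edges not incident with $r$.

(c) Not counting $e$, each source has at most two new edges in $T$.

Properties (a) and (b) are preserved because flow is moved only onto edges at $r$, and only edges without flow are removed. For (c), a back pivot removes $e$ and gives one further edge to $t(f)$. If this is its third new edge, then the other two are forward, because $f$ is its parent edge. One of them becomes the next $e$. In particular, between rounds each source has at most two new edges.

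*Pivots in a round.* Let $j$ be the number of sources in $Y(e)$. At the start of a round $j+1\le q$, and a back pivot requires $j+1\ge2$. The two subtrees compared in step 4 are disjoint subsets of the previous $Y(e)-t(f)$. So the next value $j'$ satisfies $j'+1\le(j+1)/2$. A round therefore makes at most $\log_2q$ back pivots.

*Number of rounds.* Each round removes the edge chosen in step 1. At most $q+n$ rounds begin with an old edge, since $T^*$ has $q+n$ edges.

A source adjacent to $r$ lies below no forward edge, so it never gains another edge. It also stays adjacent to $r$, because only forward edges are removed. If $u$ is adjacent to $r$ in $T^*$, it thus never has a new edge. Otherwise, at the end of the round in which $u$ becomes adjacent to $r$, it has at most two new edges, and one of them is $(u,r)$. Hence at most one round begins with a new edge at $u$. There are therefore at most $2q+n$ rounds, after which $T$ is the star $G_\emptyset$.

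*Reversal.* By Lemma 2, reading the steps backwards gives a sequence of additions and cuts from the star to $T^*$. Consider a back pivot on $e$, with $Y=Y(e)$. By (a) and (b), $x$ vanishes on all edges between $Y$ and its complement. So $a(Y)$ equals the amount that $x$ delivers to the sinks in $Y$. Since $Y$ contains a sink, (a) gives $a(Y)<b(Y)$. The edge $f$ cut in the corresponding step of the run has $Y(f)=Y$, so its flow in $\mathrm{TP}(S)$ is negative, as required. □

## 5. Implementation and time complexity

Given $T(V)$, Algorithm B1 can be run in $O(nm)$ time. We show that one iteration of its outer loop takes $O(m)$ time.

Store $T$ by undirected adjacency lists, and write $Y$ for the current set $Y(e)$. For each source $u\in Y$, keep the number

$$s(u)=\min\{w_{uv}-y_v:(u,v)\in\delta^+(Y)\}$$

together with an edge that attains it. The vector $y$ and these numbers are initialized in $O(m)$ time.

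During the iteration $Y$ only shrinks, and $y$ does not change outside $Y$. So the numbers $s(u)$ stay correct if we scan the edges entering a sink once, when that sink leaves $Y$. These scans take $O(m)$ time in all.

A back pivot minimizes $s(u)+y_u$ over the sources in $Y$, lowers $y$ on $Y$, and searches $Y$ from $t(f)$ to find the two subtrees. This takes $O(|Y|)$ time. If $Y$ has $j$ sinks, it has $2j-1$ nodes, and $j$ is at least halved at each step. The back pivots of the iteration therefore take $O(n)$ time together.

## 6. Conclusion and remarks

We have shown that, over feasible, dual nondegenerate assignment problems with $n$ sinks,

$$\tfrac14\log_2n!\ \le\ \max_w\,\min_\sigma P(\sigma)\ \le\ \log_2n!.$$

The good ordering is computed from the optimal tree. The result thus concerns the length of pivot sequences and does not give a faster way to solve the problem.

The pivot bounds of Theorems 2 and 4 also hold for degenerate costs if ties are broken suitably. Perturb the costs on $E$ to make them nondegenerate, by so little that every tree that is dual feasible for the new costs is dual feasible for the original ones. A run for the new costs is then a valid run for the original costs.

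A random ordering cannot replace Algorithm B1. Take all rankings in (4) equal, which gives an instance in the spirit of Machol and Wien [11]. If $v$ has rank $t$ within a set $S$ of size $k$, then (6) and Lemma 4 give $p(S,v)\ge k-t$. Adding the sinks from worst to best takes $n(n-1)/2$ pivots, and a uniformly random ordering takes at least $n(n-1)/4$ on average.

Trees in which all nodes on one side have degree 2, like the subtrees $Y(e)$ of Section 2, also arise as unions of optimal assignments with one row deleted (Caracciolo, Sicuro and Sportiello [5]). The binary tree of Theorem 1 is reminiscent of the tropical lines among the linear spaces of Fink and Rincón [7]. Our proofs use neither theory.

We do not know the correct constant between $\frac14$ and 1. Nor do we know whether the logarithm in Theorem 4 is needed, since Theorem 3 applies only when each stage is completed before the next sink is added.

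## References

[1] M. Akgül, "A sequential dual simplex algorithm for the linear assignment problem", *Operations Research Letters* 7, 155–158 (1988).

[2] M. Balinski, "The Hirsch conjecture for dual transportation polyhedra", *Mathematics of Operations Research* 9, 629–633 (1984).

[3] M. Balinski, "Signature methods for the assignment problem", *Operations Research* 33, 527–536 (1985).

[4] M. Balinski, "A competitive (dual) simplex method for the assignment problem", *Mathematical Programming* 34, 125–141 (1986).

[5] S. Caracciolo, G. Sicuro and A. Sportiello, "Spanning trees in the assignment problem: two theorems and two conjectures", arXiv:2608.22308 (2026).

[6] L. Devroye, "Branching processes in the analysis of the heights of trees", *Acta Informatica* 24, 277–298 (1987).

[7] A. Fink and F. Rincón, "Stiefel tropical linear spaces", *Journal of Combinatorial Theory, Series A* 135, 291–331 (2015).

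[8] A. Forsgren and F. Wang, "On the existence of a short pivoting sequence for a linear program", arXiv:1908.09735 (2019).

[9] D. Goldfarb, "Efficient dual simplex algorithms for the assignment problem", *Mathematical Programming* 33, 187–203 (1985).

[10] L. Kraft, *A Device for Quantizing, Grouping, and Coding Amplitude-Modulated Pulses*, M.S. thesis, MIT, 1949.

[11] R. Machol and M. Wien, "A 'hard' assignment problem", *Operations Research* 24, 190–192 (1976).
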